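# Tracking Influential Nodes in Dynamic Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Pei and Chen track the top-$k$ influential nodes of a dynamic network using a sample of random RR sets whose size is chosen adaptively. Their main theorem says that, with probability $1-2\delta-o(n^{-14})$, every top-$k$ node is reported and no reported node falls more than $\epsilon n$ below the $k$-th largest influence. We give a short proof that keeps their sample size and filtering threshold and achieves probability $1-\delta$. It consists of three applications of a Chernoff bound. The same tools give their other guarantees and show that their second sample is unnecessary. As in the original proof, the resizing procedure is run on independent RR sets. An appendix shows that this assumption cannot be dropped.

## 1. Introduction

A social network that suggests accounts to a new user needs to know who is influential now. Influence is hard to compute exactly, and the network keeps changing. Yang, Wang, Pei and Chen [1] therefore maintain a sample of random reversely reachable (RR) sets, resize it by a test on the most frequent node, and report the nodes whose frequency passes a threshold computed from the data.

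Their final guarantee [1, Theorem 6] is reached through two intermediate theorems and six lemmas, three of which split into cases. Our proof rests on two observations.

- **The filtering threshold is a value of one monotone function.** A node of normalized influence $p$ has frequency at least $\max\{0,p-\sqrt{cp}\}$ with high probability, where $c$ depends on the sample size. The threshold of [1] is this same expression evaluated at a lower estimate of the $k$-th largest influence. One event therefore handles both the estimation of the threshold and the filtering.
- **Every premature stop crosses the same barrier.** Whenever the size test accepts too small a sample, the count of the most influential node is below its mean by at least one fixed amount. A maximal inequality rules out all such sizes at once.

The first observation also closes a gap. The proof in [1] applies a theorem about a fixed threshold to a threshold computed from the same sample, whereas our bound holds for all thresholds simultaneously.

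Section 2 discusses earlier work and Section 3 sets up notation. Sections 4 and 5 treat the update rules and threshold queries. Section 6 proves the main theorem, and Section 7 concludes. **The entire proof of the main theorem is Lemmas 1–3 and the proof of Theorem 3.** No result of [1] is used.

## 2. Related Work

Kempe et al. [2] formulated the two influence models through live edges. RR sets are due to Borgs et al. [3], and Tang et al. [4] analyzed them with martingales. The algorithms studied here are those of [1]. Their update rules resemble reservoir sampling [5], and Ohsaka et al. [6] gave similar rules for the Independent Cascade model. We also reuse the observation of [1] that uniformly accurate estimates give an accurate $k$-th largest value.

The closest later work is by Yang et al. [7], who obtain relative errors with a different stopping rule and a separate chain of lemmas. They again use two samples, as does Peng [8] for dynamic influence maximization. We know of no proof of the theorem considered here other than the original.

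Chen [9] pointed out that fixed-size tail bounds do not apply to an adaptively chosen number of RR sets. We follow him in viewing the sample as a prefix of one independent sequence, and in conditioning on its size before using a second sample. Reducing early stopping to a single tail event is familiar from the stopping rule of Dagum et al. [10]; see Zhang [11] for a recent use with RR sets. Our Lemma 1 is a standard time-uniform Chernoff bound, obtained by the method of Ville [12] as surveyed by Howard et al. [13].

## 3. Preliminaries

Throughout, $\epsilon,\delta\in(0,1)$. Table 1 collects the notation.

| Notation | Description |
|---|---|
| $n$ | number of nodes |
| $I_u,\ I^k,\ I_{max}$ | influence of $u$; $k$-th largest influence; largest influence |
| $p_u,\ p^k,\ p^*$ | the same three quantities divided by $n$ |
| $D_m(u)$ | number of the first $m$ RR sets that contain $u$ |
| $f_u,\ f^k$ | fraction of the query sample containing $u$; $k$-th largest fraction |
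| $z,\ L$ | $z=\delta/(2n)<1/2$ and $L=\ln(1/z)$ |

*Table 1: Notation.*

### 3.1 Influence Models

In both models, each node $v$ independently makes a random *choice* of live incoming edges.

- In the Linear Threshold (LT) model, $v$ chooses one node $u$ with probability $w_{uv}/W_v$, where $W_v=\sum_u w_{uv}>0$. The sum includes the self-weight $w_{vv}$, and choosing $v$ itself means that no edge is live.
- In the Independent Cascade (IC) model, each edge $(u,v)$ is live independently with probability $w_{uv}$.

The influence $I(S)$ is the expected number of nodes reachable from $S$ along live edges, and $I_u=I(\{u\})\ge1$.

### 3.2 The Polling Method

A *random RR set* consists of the nodes that reach a uniformly random *root* along live edges. It is generated backwards from the root, and the choice of a node is drawn and stored when that node is first reached. By definition, a random RR set meets $S$ with probability $I(S)/n$. So for a sequence of independent random RR sets, $D_m(u)$ is a sum of $m$ independent Bernoulli variables of mean $p_u$.

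We use Ville's inequality [12]: a nonnegative supermartingale starting at $1$ ever reaches $e^b$ with probability at most $e^{-b}$. At $m=N$, the following lemma gives the usual Chernoff bounds.

**Lemma 1.** *Fix a node $u$ and reals $N,\gamma>0$ and $q\ge\max\{p_u,\gamma\}$. Then*

$$\Pr\Big[\exists m:\ D_m(u)\le mp_u-\gamma\tfrac{m+N}{2}\Big]\le e^{-N\gamma^2/(2p_u)},\tag{a}$$

$$\Pr\Big[\exists m:\ D_m(u)\ge mp_u+\gamma\tfrac{m+N}{2}\Big]\le e^{-N\gamma^2/(3q)}.\tag{b}$$

*Proof.* Since $1+p_u(e^\lambda-1)\le\exp(p_u(e^\lambda-1))$, the process
$$Z_m=\exp\big(\lambda(D_m(u)-mp_u)-mp_u(e^\lambda-1-\lambda)\big)$$
is a supermartingale with $Z_0=1$. For (a), take $\lambda=-\gamma/p_u$. Then $e^\lambda-1-\lambda\le\lambda^2/2$, so the event forces $\ln Z_m\ge N\gamma^2/(2p_u)$. For (b), take $\lambda=2\gamma/(3q)\le1$. Then $e^\lambda-1-\lambda\le3\lambda^2/4$, so the event forces $\ln Z_m\ge N\gamma^2/(3q)$. Apply Ville's inequality. ∎

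## 4. Updating RR Sets

A dynamic network is a stream of updates, fixed in advance, each changing one weight $w_{uv}$ by $\pm\Delta$. Primes denote the new weights. In each RR set containing $v$, the rules of [1] modify the choice of $v$ as follows, using independent coins.

| | Increase | Decrease |
|---|---|---|
| LT | With probability $\Delta/W'_v$, reassign the choice to $u$. | If the choice is $u$, redraw it from the new weights with probability $\Delta/w_{uv}$. |
| IC | If $(u,v)$ is dead, make it live with probability $\Delta/(1-w_{uv})$. | If $(u,v)$ is live, make it dead with probability $\Delta/w_{uv}$. |

Under LT, an RR set is a backward walk that stops on revisiting a node. If the choice of $v$ is reassigned or redrawn, the walk is regrown from there. Under IC, the set of nodes reaching the root is recomputed, with fresh choices for newly reached nodes.

**Theorem 1** ([1, Theorems 1 and 2]). *An update turns independent random RR sets of the old network into independent random RR sets of the new one. In particular, the influence estimates remain unbiased.*

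*Proof.* It suffices to treat one RR set. Each rule gives the choice of $v$ its new law. Under IC, the edge becomes live with probability $w_{uv}\pm\Delta$. Under LT, after an increase or a decrease respectively, a node $y$ is chosen with probability
$$\frac{W_v}{W'_v}\frac{w_{yv}}{W_v}+\frac{\Delta}{W'_v}\mathbf 1_{y=u}=\frac{w'_{yv}}{W'_v},\qquad \frac{w'_{yv}}{W_v}+\frac{\Delta}{W_v}\frac{w'_{yv}}{W'_v}=\frac{w'_{yv}}{W'_v}.$$

Under IC, imagine all choices drawn in advance. Those outside the RR set are independent of the stored data, so they can serve as the fresh choices. The update then returns the RR set of a live-edge graph with the new law.

Under LT, the walk up to its first visit to $v$, or the whole walk if it avoids $v$, does not involve the weights into $v$. Given this part, the updated choice of $v$ has the new law. Given also that choice and whether the rule fired, the rest of the walk, kept or regrown, follows independent choices of other nodes, whose laws are unchanged. ∎

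## 5. Tracking Threshold-based Influential Nodes

One lower-tail event per node protects that node against every threshold, including thresholds that depend on the sample.

**Lemma 2.** *For a fixed number $M$ of independent random RR sets, with probability at least $1-nz^{3/2}$,*
$$f_u\ \ge\ \theta-\sqrt{3L\theta/M}\qquad\text{for all }u\text{ and all }\theta\in[0,p_u].\tag{1}$$

*Proof.* Let $c=3L/M$. By Lemma 1(a) with $N=M$ and $\gamma=\sqrt{cp_u}$, the inequality at $\theta=p_u$ fails with probability at most $z^{3/2}$ for each $u$. It extends to smaller $\theta$ because $f_u\ge0$ and the function $\max\{0,\theta-\sqrt{c\theta}\}=\sqrt\theta\,\max\{0,\sqrt\theta-\sqrt c\}$ is nondecreasing. ∎

**Theorem 2** ([1, Theorem 3]). *Fix $T>0$ and $M\ge12TL/(n\epsilon^2)$. With probability at least $1-\delta$, every node with $I_u\ge T$ has $nf_u\ge T-\epsilon n/2$, and every node with $I_u<T-\epsilon n$ has $nf_u<T-\epsilon n/2$.*

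*Proof.* The first claim follows from (1) at $\theta=T/n$. If $I_u<T-\epsilon n$, then Lemma 1(b) applies with $N=M$, $q=T/n$ and $\gamma=\epsilon/2$. It gives $f_u<p_u+\epsilon/2$ except with probability $z$. The total failure probability is at most $nz^{3/2}+nz\le\delta$. ∎

## 6. Tracking Top-K Most Influential Nodes

### 6.1 Sample Size

Let $a=\epsilon^2/(48L)$ and $x_m=am$. Call a size $m$ *accepted* if
$$x_m\ge4\epsilon\qquad\text{and}\qquad\max_uD_m(u)<m(x_m-\epsilon),$$
and *rejected* otherwise.

The resizing procedure [1, Algorithms 2 and 3] receives a collection $\mathcal R$ of independent random RR sets. It appends new ones until the size is accepted, and then removes the last one for as long as the resulting size is accepted. Listing the input first and the new draws after it, we may regard $\mathcal R$ as a prefix of an infinite sequence of independent random RR sets. The main theorem needs only that this prefix has an accepted size.

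**Lemma 3.** *With probability at least $1-z^{24}$, every accepted size $m$ satisfies $x_m\ge p^*$.*

*Proof.* Fix $u$ with $p_u=p^*$ and let $N=p^*/a$, so that $mp^*=x_mN$. If some $m<N$ is accepted, then
$$mp^*-D_m(u)\ >\ x_m(N-m)+\epsilon m\ \ge\ \epsilon N,$$
because $x_m\ge\epsilon$. By Lemma 1(a) with $\gamma=\epsilon$, the probability that such an $m$ exists is at most $e^{-\epsilon^2/(2a)}=z^{24}$. ∎

### 6.2 Collecting Influential Nodes

Let $M=|\mathcal R|$ and $x=x_M$. Queries use a second collection $\mathcal R_1$ which, given $\mathcal R$, consists of $M$ independent random RR sets. With frequencies measured in $\mathcal R_1$, put
$$\theta=\max\{f^k-\epsilon/4,\ 0\},\qquad\epsilon_1=\epsilon\sqrt{\theta/(4x)}.$$
The algorithm reports the nodes with $f_u\ge\theta-\epsilon_1/2$. This is the threshold of [1]. The maximum with $0$ only covers the case where the square root in [1] is undefined.

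**Theorem 3 (main theorem; [1, Theorem 6]).** *Let $\mathcal R$ be a prefix of accepted size, chosen in any way, of a sequence of independent random RR sets. With probability at least $1-\delta$, we have $\epsilon_1\le\epsilon/2$ and, for every node $u$:*

1. *if $I_u\ge I^k$, then $f_u\ge\theta-\epsilon_1/2$;*
2. *if $I_u<I^k-\epsilon n$, then $f_u<\theta-\epsilon_1/2$.*

*Proof.* By Lemma 3, $x\ge p^*$ except with probability $z^{24}$. Condition on such an $\mathcal R$. Apply to $\mathcal R_1$ Lemma 2, and also Lemma 1(b) with $N=M$, $q=x$ and $\gamma=\epsilon/4$. Since $M=48Lx/\epsilon^2$, the latter fails with probability at most $z$ per node, and we obtain
$$t-\frac\epsilon4\sqrt{\frac tx}\ \le\ f_u\ \le\ p_u+\frac\epsilon4\qquad\text{for all }u\text{ and all }t\in[0,p_u].\tag{2}$$
As $z<1/2$, the total failure probability is at most $z^{24}+nz^{3/2}+nz<2nz=\delta$.

The rest is deterministic. Taking $t=p_u\le x$ in (2) gives $|f_u-p_u|\le\epsilon/4$ for all $u$. Moving every entry of a list by at most $\epsilon/4$ moves its $k$-th largest entry by at most $\epsilon/4$. Hence
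$$p^k-\epsilon/2\ \le\ \theta\ \le\ p^k\ \le\ x,$$
and in particular $\epsilon_1\le\epsilon/2$.

If $p_u\ge p^k$, then (2) at $t=\theta$ is exactly statement 1. If $p_u<p^k-\epsilon$, then
$$f_u<p^k-3\epsilon/4\le\theta-\epsilon/4\le\theta-\epsilon_1/2,$$
which is statement 2. ∎

For fixed $M$, the bound $|f_u-p_u|\le\epsilon/4$ needs only $x\ge\max\{p^*,\epsilon/4\}$. It immediately gives both statements with the threshold $f^k-\epsilon/2$, which is [1, Theorem 4]. That theorem assumes only $x\ge p^*$, but some further lower bound on $x$ is necessary. In a large edgeless network, $M=1$ satisfies $x\ge p^*$, yet for $k=1$ only one of the $n$ tied nodes is reported. The algorithm always has $x\ge4\epsilon$.

### 6.3 Two By-products

The main theorem did not require an upper bound on the sample size. One more application of Lemma 1 provides it. The term $a$ below is the rounding by one RR set.

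**Theorem 4** ([1, Theorem 5]). *With probability at least $1-z^{24}-nz^{16}=1-o(n^{-14})$, resizing ends with $p^*\le x<\max\{4\epsilon,\ p^*+2\epsilon\}+a$.*

*Proof.* The lower bound is Lemma 3. Apply Lemma 1(b) with $q=p^*+2\epsilon$, $N=q/a$ and $\gamma=\epsilon$. Except with probability $nz^{16}$, every $u$ and every $m\ge N$ satisfy $D_m(u)<m(p^*+\epsilon)\le m(x_m-\epsilon)$. Then every $m$ with $x_m\ge\max\{4\epsilon,q\}$ is accepted, whereas resizing ends with $M-1$ rejected. ∎

The second collection was introduced in [1] because $M$ depends on $\mathcal R$. Since Lemma 1 holds for all sizes at once, it is not needed.

**Theorem 5.** *After resizing, Theorem 3 also holds with $\mathcal R$ in place of $\mathcal R_1$.*

*Proof.* Let $q=\max\{p^*,4\epsilon\}$ and $N=q/a>2$. On the event of Theorem 4 we have $N\le M\le\frac32N+1\le2N$, so $(M+N)^2\le\frac92MN$. For each $u$, apply Lemma 1(b) with $\gamma=\epsilon/4$ and Lemma 1(a) with $\gamma^2=8Lp_u/(3N)$. At $m=M$ they give
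$$p_u-\sqrt{3Lp_u/M}\le f_u\le p_u+\epsilon/4 .$$
The total failure probability is at most $z^{24}+nz^{16}+nz+nz^{4/3}<\delta$. The monotonicity used in Lemma 2 now yields (2), and the deterministic part of the proof is unchanged. ∎

### 6.4 Applying the Theorem along a Stream

The assumption on $\mathcal R_1$ holds at every time. Given the entire history of $\mathcal R$, the sizes of $\mathcal R_1$ are fixed numbers, and Theorem 1 applies.

For $\mathcal R$, imagine an infinite sequence of RR sets drawn at the start and updated throughout. By Theorem 1, its terms are independent random RR sets at every time. Reading an unused term is equivalent to drawing a fresh one. So Theorem 3 holds at each time as long as $\mathcal R$ remains a prefix of this sequence. This is automatic until a removed set is replaced by a fresh one. It remains true forever if removed sets are set aside, kept updated, and restored in order before new ones are drawn. The price is maintaining as many sets as the largest size reached so far.

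If removed sets are instead discarded and redrawn, as in [1], the survivors have been selected by their contents. Later calls then need not receive the independent input on which the analysis in [1] relies. The appendix shows that the guarantee itself can fail after a long stream, so no proof can cover that variant at all times.

## 7. Conclusions and Future Work

The top-$k$ guarantee of [1] follows from one monotone lower bound, one upper-tail bound and one barrier for the size test. This proof lowers the failure probability to $\delta$, and a small extension removes the second sample. The stream in the appendix has superpolynomial length. We leave open whether discarding and redrawing is safe on streams of polynomial length.

## Appendix: The Independence Assumption Cannot Be Dropped

None of the proofs above uses this appendix.

**Proposition.** *Suppose removed RR sets are discarded and later redrawn. Let $k=1$, $\epsilon=10^{-6}$ and $\delta=1/100$. For large $n$, there is a fixed stream of IC updates after which statement 2 of Theorem 3 fails with probability at least $1/16-o(1)>2\delta$.*

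*Proof.* All weights are $0$ or $1$, so an RR set is determined by its root. Let $\varphi(m)=m(x_m-\epsilon)$ and $m_0=\lceil4\epsilon/a\rceil$. Let $K=O(\ln n)$ be the least size with $x_K>1+\epsilon$. It is accepted in every network.

Fix $s=10^4$ disjoint classes $A_1,\dots,A_s$ of $\lfloor n/\ln^3n\rfloor$ *special* nodes each. The remaining nodes form the *ordinary* class. Let $d_i(m)$ count the roots in $A_i$ among the first $m$.

**Rounds.** An *$i$-round* inserts all missing edges and then deletes all edges not inside $A_i$. Edge insertions never shrink $\mathcal R$, and edge deletions never grow it. So the round fills $\mathcal R$ to size $K$ with fresh roots, then cuts it to one more than the largest rejected size. A size $m\ge m_0$ is rejected exactly when $d_i(m)\ge\varphi(m)$ or some root occurs at least $\varphi(m)\ge\ln n$ times.

We may ignore the second possibility. Without it, the process depends only on the classes of the roots. Given those classes, the retained roots are independent and uniform within them, so such a repetition has probability $e^{-\Omega(\ln^2n)}$ per round. We will use only $e^{O(\ln^{3/2}n)}$ rounds.

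An *$r$-cycle* consists of rounds $1,\dots,r$. Call a prefix of length $M$ *$r$-locked* if, for each $i\le r$, we have $d_i(m)\ge\varphi(m)$ for some $m\in\{M-1,M\}$. Such a prefix survives every $i$-round with $i\le r$.

**Settling.** If $K+1$ consecutive $r$-cycles draw only ordinary roots, then some round of the last cycle ends with $\mathcal R$ either $r$-locked or of size $m_0$.

Indeed, a cycle that removes no special root is repeated by all later ones, so the last cycle removes none. Let $M$ be the least size at which one of its rounds ends. All special roots lie among the first $M$. If $M>m_0$, then each $i\le r$ has some $m\ge M-1$ with $d_i(m)\ge\varphi(m)$. When $m\ge M$, this gives $d_i(M)=d_i(m)\ge\varphi(M)$. So $\mathcal R$ is $r$-locked.

**Growth.** Let $m=\lfloor1/(2ra)\rfloor$. Suppose that in a settled state $M\le m-2/\epsilon$, and that the next roots come from $A_1,\dots,A_r$ in rotation. Up to size $m$, the increments of $\varphi$ are at most $1/r-\epsilon$. If $\mathcal R$ was locked, then for all $i\le r$,
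$$d_i(m)\ge\varphi(M)-2+(m-M)/r\ge\varphi(m).$$
If $M=m_0$, then $d_i(m)\ge(m-m_0)/r-1\ge m/(2r)\ge\varphi(m)$.

Thus, from any state, $K+2$ cycles produce an $r$-locked prefix of length at least $m-2/\epsilon$ with probability at least $e^{-O(\ln n\ln\ln n)}$. Run $\lceil e^{\ln^{3/2}n}\rceil$ $r$-cycles for each of $r=s,s-1,\dots,16$ in turn. With probability $1-o(1)$, all these prefixes are produced and retained.

Now run $K+1$ further $16$-cycles, stopping after a uniformly random round of the last one. They draw $O(\ln^2n)$ roots, all ordinary with probability $1-o(1)$. So $\mathcal R$ ends $16$-locked with probability at least $1/16-o(1)$. In that case $x\ge1/32-o(1)$ and, up to $o(1)$,
$$a\,d_i(M)\ge x(x-\epsilon)\quad(i\le16),\qquad a\,d_i(M)\ge\frac1{4i^2}-\frac{\epsilon}{2i}\quad(16<i\le s).$$
Since $\sum_i a\,d_i(M)\le x$, the first bounds give $x<1/15$. The number $b$ of ordinary roots satisfies
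$$ab\le x-16x^2-\sum_{i=17}^s\frac1{4i^2}+5\epsilon\le\frac1{64}-\frac1{68}+\frac1{4s}+5\epsilon<0.00096<a\varphi(M).$$

**Failure.** Insert edges from an ordinary node $v$ to all other ordinary nodes, and from another ordinary node $u$ to $\lfloor(1-1.1\epsilon)n\rfloor$ ordinary nodes other than $v$. Ordinary nodes lie in at most $b<\varphi(M)$ sets of $\mathcal R$, and the counts of special nodes do not change. Hence $M$ stays the same.

Now $p^*=1-o(1)$ and $p_u=1-1.1\epsilon+o(1)<p^*-\epsilon$. Since $M\to\infty$, Chebyshev's inequality in $\mathcal R_1$ gives $f^1\to1$ and $f_u\to1-1.1\epsilon$ in probability. But $x<1/15$ puts the threshold $\theta-\frac\epsilon4\sqrt{\theta/x}$ below $1-1.2\epsilon$, so $u$ is reported. Fixing the best of the $16$ stopping rounds makes the stream deterministic. ∎
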